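\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{A short proof that free positive multiplicative Brownian motion preserves symmetric log-unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hasebe, Ueda and Wang that the law $\sigma_t\boxtimes\nu$ of free positive multiplicative Brownian motion stays multiplicatively symmetric and log-unimodal when the initial law $\nu$ has both properties. The proof starts from the product rule for the $\Sigma$-transform and uses no density formula. The same method gives log-unimodality for large $t$ when $\nu$ is supported on an interval $[\alpha,\beta]\subset(0,\infty)$ with $\beta/\alpha<7+4\sqrt3$. Two-point laws show that this bound is optimal.
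\end{abstract}

\section{Introduction}

This note revisits the work of Hasebe, Ueda and Wang \cite{HUW} on the shape of the marginal laws of free positive multiplicative Brownian motion.

The process goes back to Biane \cite{Bia97a,Bia98}. If it starts from a probability measure $\nu$ on $\R_+=(0,\infty)$, its law at time $t>0$ is $\sigma_t\boxtimes\nu$, where $\sigma_t$ is the probability measure on $\R_+$ with
\begin{equation}\label{eq:sigma}
\Sigma_{\sigma_t}(z)=\exp\left(\frac t2\cdot\frac{z+1}{z-1}\right).
\end{equation}
Zhong \cite{Zhong} found an implicit formula for the density of $\sigma_t\boxtimes\nu$, in analogy with Biane's formula in the additive case \cite{Bia97b}. Unimodality of the additive and unitary free Brownian motions was studied by Hasebe and Ueda \cite{HU18,HU}.

A probability measure on $\R$ is \emph{unimodal} if, for some $a\in\R$, it is the sum of a multiple of $\delta_a$ and a measure whose density is non-decreasing to the left of $a$ and non-increasing to the right of $a$. We call $\nu$ \emph{log-unimodal} if its image $\log_*\nu$ under the logarithm is unimodal, and \emph{multiplicatively symmetric} if $\log_*\nu$ is symmetric about $0$.

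Our main purpose is a simpler proof of \cite[Theorem 4.2]{HUW}: if $\nu$ is multiplicatively symmetric and log-unimodal, then $\sigma_t\boxtimes\nu$ has both properties for all $t>0$ (Theorem \ref{thm:main}). We also recover the large time result \cite[Theorem 4.4]{HUW} for $\nu$ supported on a short interval $[\alpha,\beta]$, with a weaker hypothesis and an earlier time (Theorem \ref{thm:eventual} and Remark \ref{rem:compare}). Finally, Theorem \ref{thm:sharp} shows that $\sigma_t\boxtimes\nu$ is eventually log-unimodal for every $\nu$ on $[\alpha,\beta]$ exactly when $\beta/\alpha<7+4\sqrt3$. This answers \cite[Problem 4.7]{HUW} in the negative. We do not revisit the counterexamples given in \cite{HUW}.

The proof in \cite{HUW} rests on Zhong's formula. That formula requires extending a subordination function to the boundary, describing the boundary of its range, and parametrizing the density by a homeomorphism. The continuity and analyticity of the density then reduce unimodality to counting the solutions of a family of equations, and Wintner's theorem \cite{W} on symmetric unimodal laws supplies the count. Our proof needs neither the boundary analysis nor the counting. In the logarithmic variable, $\nu$ and $\sigma_t\boxtimes\nu$ have analytic transforms $g$ and $g_t$ on an open strip, related by
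\[
g_t'=\frac{g'\circ\omega}{1+t\,g'\circ\omega}
\]
for a self-map $\omega$ of the strip. For symmetric laws, unimodality is a sign condition on the imaginary part of this derivative, and the map $\zeta\mapsto\zeta/(1+t\zeta)$ preserves that sign. Beyond elementary analysis, we use only the product rule for the $\Sigma$-transform and the fact that weak limits of unimodal laws are unimodal.

Several ingredients have earlier sources. Subordination for $\boxtimes$ is due to Biane \cite{Bia98}, and Lemma \ref{lem:sub} is a logarithmic form of the relation in \cite[Section 2.2]{Zhong}; we prove it directly. The kernel $K_y$ below is, up to normalization, the density of $\log_*\lambda_{\pi-y}$ in \cite[Section 3.2]{HUW}. Lemma \ref{lem:sym} is an elementary relative of Isii's criterion \cite{Isii} (see also \cite[Proposition 3.7]{HUW}), and its proof uses the classical reflection argument for Wintner's theorem. In the large time results, the idea of combining a lower bound for the kernel with its concavity comes from \cite[Theorem 3.2]{HU18} and \cite[Theorem 4.4]{HUW}. A two-point counterexample on the unit circle appears in \cite[Theorem 5.15]{HU}.

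Section \ref{sec2} introduces the transform and proves the identity above. Section \ref{sec3} gives two criteria for unimodality, and Section \ref{sec4} contains the theorems. The proof of Theorem \ref{thm:main} uses only Section \ref{sec2} and Lemma \ref{lem:sym}.

\section{Preliminaries}\label{sec2}

\subsection{Free multiplicative convolution}

For a probability measure $\nu$ on $\R_+$ and $v<0$, put
\[
\psi_\nu(v)=\int_0^\infty\frac{\xi v}{1-\xi v}\,d\nu(\xi),\qquad
\eta_\nu(v)=\frac{\psi_\nu(v)}{1+\psi_\nu(v)}.
\]
Then $\eta_\nu$ is an increasing bijection of $(-\infty,0)$, and one sets $\Sigma_\nu(v)=\eta_\nu^{-1}(v)/v$. For two such measures, $\nu_1\boxtimes\nu_2$ is the probability measure on $\R_+$ characterized by the product rule \cite{BV93}
\begin{equation}\label{eq:product}
\Sigma_{\nu_1\boxtimes\nu_2}(v)=\Sigma_{\nu_1}(v)\Sigma_{\nu_2}(v),\qquad v<0.
\end{equation}

\subsection{A transform on a strip}

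Let $S=\{z\in\C:|\Im z|<\pi\}$. For a probability measure $\rho$ on $\R$, define
\[
g_\rho(z)=\frac12\int_\R\tanh\frac{z-s}{2}\,d\rho(s),\qquad z\in S.
\]
The integrand is bounded on each closed substrip, so $g_\rho$ is analytic. It is real and increasing on $\R$, and
\begin{equation}\label{eq:kernel}
\Im g_\rho(x+iy)=(K_y*\rho)(x),\qquad\text{where}\quad K_y(x)=\frac{\sin y}{2(\cosh x+\cos y)}.
\end{equation}
In particular, $\Im g_\rho(z)$ has the same sign as $\Im z$.

For $0<y<\pi$, the kernel $K_y$ is positive, even and decreasing on $(0,\infty)$. Its primitive $\arctan(\tan\frac y2\tanh\frac x2)$ shows that $y^{-1}K_y(x)\,dx$ is a probability measure which tends weakly to $\delta_0$ as $y\uparrow\pi$. Hence
\begin{equation}\label{eq:limit}
y^{-1}(K_y*\rho)(x)\,dx\longrightarrow\rho\quad\text{weakly as }y\uparrow\pi.
\end{equation}
If $\rho=\log_*\nu$, the definitions give
\begin{equation}\label{eq:link}
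2g_\rho(x)=1+2\psi_\nu(-e^{-x})=\frac{1+\eta_\nu(-e^{-x})}{1-\eta_\nu(-e^{-x})},\qquad x\in\R.
\end{equation}

\subsection{Subordination for $\sigma_t\boxtimes\nu$}

Given a probability measure $\nu$ on $\R_+$ and $t>0$, we write from now on
\[
\mu=\log_*\nu,\qquad \mu_t=\log_*(\sigma_t\boxtimes\nu),\qquad g=g_\mu,\qquad g_t=g_{\mu_t}.
\]

\begin{lemma}\label{lem:sub}
The function $\omega(z)=z-tg_t(z)$ maps $S$ into $S$, and
\begin{equation}\label{eq:sub}
g_t(z)=g(\omega(z)),\qquad z=\omega(z)+tg(\omega(z)),\qquad z\in S.
\end{equation}
Moreover, $0<\Im\omega(z)<\Im z$ whenever $0<\Im z<\pi$.
\end{lemma}

\begin{proof}
The two identities are equivalent by the definition of $\omega$. Let $x\in\R$ and $v=\eta_{\sigma_t\boxtimes\nu}(-e^{-x})$. By \eqref{eq:sigma} and \eqref{eq:link}, $\Sigma_{\sigma_t}(v)=e^{-tg_t(x)}$. So \eqref{eq:product}, multiplied by $v$, reads $-e^{-x}=e^{-tg_t(x)}\eta_\nu^{-1}(v)$. This says that $v=\eta_\nu(-e^{-\omega(x)})$, and \eqref{eq:link} gives $g_t(x)=g(\omega(x))$.

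Let $U$ be the component of the open set $\{z\in S:\omega(z)\in S\}$ that contains $\R$. By the identity theorem, \eqref{eq:sub} holds on $U$, so
\[
\Im z=\Im\omega(z)+t\,\Im g(\omega(z)),\qquad z\in U.
\]
The two terms on the right have the same sign. Hence $|\Im\omega(z)|\le|\Im z|$ on $U$, and by continuity on the closure of $U$ in $S$. Thus $\omega$ maps this closure into $S$, so $U$ is closed in $S$, and therefore $U=S$. The last assertion follows from the same display.
\end{proof}

Differentiating \eqref{eq:sub} gives $g_t'=g'(\omega)\,\omega'$ and $1=(1+tg'(\omega))\,\omega'$. Consequently, on $S$,
\begin{equation}\label{eq:key}
g_t'=\frac{g'(\omega)}{1+tg'(\omega)},\qquad\text{and so}\qquad
\Im g_t'=\frac{\Im g'(\omega)}{|1+tg'(\omega)|^2}.
\end{equation}

\section{Criteria for unimodality}\label{sec3}

In this section $\rho$ is a probability measure on $\R$. A probability measure that is a weak limit of unimodal ones is unimodal (see \cite{Sato}). By \eqref{eq:limit}, $\rho$ is therefore unimodal as soon as all the functions $K_y*\rho$, $0<y<\pi$, are. Put
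\[
Q=\{x+iy:x>0,\ 0<y<\pi\}.
\]

\begin{lemma}\label{lem:sym}
The measure $\rho$ is symmetric about $0$ if and only if $g_\rho$ is odd. In that case, $\rho$ is unimodal if and only if $\Im g_\rho'\le0$ on $Q$.
\end{lemma}

\begin{proof}
If $\rho$ is symmetric, then $g_\rho$ is odd because $\tanh$ is. If $g_\rho$ is odd, then $g_\rho(-\bar z)=-\overline{g_\rho(z)}$, so each $K_y*\rho$ is even, and $\rho$ is symmetric by \eqref{eq:limit}.

Now let $\rho$ be symmetric, and note that $\Im g_\rho'(x+iy)=(K_y*\rho)'(x)$. If this is non-positive on $Q$, then the even functions $K_y*\rho$ are unimodal, and so is $\rho$. Conversely, a symmetric unimodal $\rho$ has the form $c\delta_0+f(s)\,ds$, where $c\ge0$ and $f$ is even and non-increasing on $(0,\infty)$. For $x+iy\in Q$ we then have
\[
(K_y*\rho)'(x)=cK_y'(x)+\int_0^\infty K_y'(s)\,[f(x-s)-f(x+s)]\,ds\le0,
\]
since $K_y'<0$ on $(0,\infty)$ and $|x-s|\le x+s$.
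\end{proof}

The second criterion is needed only for the large time results.

\begin{lemma}\label{lem:crit}
Suppose that, for each $y\in(0,\pi)$, the second derivative of $K_y*\rho$ is negative at every critical point. Then $\rho$ is unimodal.
\end{lemma}

\begin{proof}
The function $K_y*\rho$ is positive and vanishes at infinity, so it attains a maximum. It has no other critical point, because there would be a local minimum between two strict local maxima. Hence it is unimodal for each $y$, and so is $\rho$.
\end{proof}

\section{Main results}\label{sec4}

We start with symmetric initial laws.

\begin{theorem}[{\cite[Theorem 4.2]{HUW}}]\label{thm:main}
Let $\nu$ be a multiplicatively symmetric, log-unimodal probability measure on $\R_+$. Then $\sigma_t\boxtimes\nu$ is multiplicatively symmetric and log-unimodal for every $t>0$. This applies in particular to $\sigma_t=\sigma_t\boxtimes\delta_1$.
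\end{theorem}

\begin{proof}
Since $\mu$ is symmetric, $H(w)=w+tg(w)$ is odd. It is strictly increasing on $\R$, and $H(\omega(z))=z$ by \eqref{eq:sub}. So $\omega$ is odd and strictly increasing on $\R$. Hence $\omega$ and $g_t=g\circ\omega$ are odd on $S$, and $\mu_t$ is symmetric by Lemma \ref{lem:sym}.

Being odd and real on $\R$, the function $H$ maps $S\cap i\R$ into $i\R$. Therefore $\Re\omega$ has no zero on the connected set $\{z\in S:\Re z>0\}$. It is positive on $(0,\infty)$, hence on the whole set. With the last assertion of Lemma \ref{lem:sub}, this gives $\omega(Q)\subset Q$.

By Lemma \ref{lem:sym}, $\Im g'\le0$ on $Q$. By \eqref{eq:key}, $\Im g_t'\le0$ on $Q$ as well. By Lemma \ref{lem:sym} again, $\mu_t$ is unimodal.
\end{proof}

We turn to large times and drop the symmetry assumption. For the rest of the paper, $\nu$ is a probability measure supported on $[\alpha,\beta]$, where $0<\alpha<\beta$. Put
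\[
L=\log\frac\beta\alpha,\qquad
T(\theta)=\frac{\pi-\theta}{K_\theta(L)}=2\,\frac{\pi-\theta}{\sin(\pi-\theta)}\,(\cosh L+\cos\theta),\qquad 0<\theta<\pi.
\]
The function $T$ is a product of positive decreasing functions, so it is decreasing. We also record that
\begin{equation}\label{eq:K2}
K_\theta'(r)=-\frac{\sin\theta\,\sinh r}{2(\cosh r+\cos\theta)^2},\qquad
K_\theta''(r)=\frac{\sin\theta\,(\cosh^2r-\cos\theta\cosh r-2)}{2(\cosh r+\cos\theta)^3}.
\end{equation}
Identity \eqref{eq:key} carries critical points at time $t$ back to time $0$.

\begin{lemma}\label{lem:back}
Let $0<y<\pi$, let $x$ be a critical point of $K_y*\mu_t$, and write $\omega(x+iy)=u+i\theta$, so that $0<\theta<y$.
\begin{enumerate}[(1)]
\item The point $u$ is a critical point of $K_\theta*\mu$, it lies in $[\log\alpha,\log\beta]$, and $t<T(\theta)$.
\item If $\theta\le\pi/2$, then $(K_y*\mu_t)''(x)$ and $(K_\theta*\mu)''(u)$ have the same sign.
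\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $w=u+i\theta$. By \eqref{eq:key}, $(K_\theta*\mu)'(u)=\Im g'(w)=0$. Since $K_\theta'(r)$ has the sign of $-r$, this forces $u\in[\log\alpha,\log\beta]$. Taking imaginary parts in \eqref{eq:sub}, we get
\[
\pi>y=\theta+t(K_\theta*\mu)(u)\ge\theta+tK_\theta(L),
\]
that is, $t<T(\theta)$.

(2) The number $g'(w)$ is real, and the Cauchy--Riemann equations give
\[
g'(w)=\frac{\partial}{\partial\theta}(K_\theta*\mu)(u)=\int_\R\frac{1+\cos\theta\cosh(u-s)}{2(\cosh(u-s)+\cos\theta)^2}\,d\mu(s)>0.
\]
Differentiating the first identity in \eqref{eq:key} yields $g_t''(x+iy)=g''(w)/(1+tg'(w))^3$. The denominator is positive, and the claim follows by taking imaginary parts.
\end{proof}

\begin{theorem}\label{thm:eventual}
Let $\nu$ be supported on $[\alpha,\beta]$ with $\beta/\alpha\le1+\sqrt2$. Then $\sigma_t\boxtimes\nu$ is log-unimodal for all
\[
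t\ge\frac\pi2\left(\frac\beta\alpha+\frac\alpha\beta\right).
\]
\end{theorem}

\begin{proof}
The hypotheses say that $\cosh^2L\le2$ and $t\ge T(\pi/2)$. Let $x,y,u,\theta$ be as in Lemma \ref{lem:back}. Then $T(\pi/2)\le t<T(\theta)$, so $\theta<\pi/2$. By \eqref{eq:K2}, $K_\theta''<0$ on $[-L,L]$. Hence $(K_\theta*\mu)''(u)<0$, and so $(K_y*\mu_t)''(x)<0$. Lemma \ref{lem:crit} shows that $\mu_t$ is unimodal.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem \ref{thm:eventual} contains \cite[Theorem 4.4]{HUW}. The hypothesis there is $\beta^4-3\alpha^4<2\alpha^3\beta$, which forces $\beta/\alpha<2$. The conclusion there holds for $t\ge D_{\alpha,\beta}$, where
\[
D_{\alpha,\beta}=\frac{2\pi\beta^2(\alpha+\beta)^2}{\sqrt{4\alpha^6\beta^2-(3\alpha^4-\beta^4)^2}}
\ge\pi\,\frac\beta\alpha\left(1+\frac\beta\alpha\right)^2
>2\pi\left(\frac\beta\alpha+\frac\alpha\beta\right).
\]
\end{remark}

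We finish by finding the exact range of ratios $\beta/\alpha$ for which such a result holds.

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<\beta$.
\begin{enumerate}[(1)]
\item If $\beta/\alpha<7+4\sqrt3$, there is $t_0>0$, depending only on $\beta/\alpha$, such that $\sigma_t\boxtimes\nu$ is log-unimodal for all $t\ge t_0$ and all probability measures $\nu$ on $[\alpha,\beta]$.
\item If $\beta/\alpha\ge7+4\sqrt3$ and $\nu=\frac12(\delta_\alpha+\delta_\beta)$, there is no $t>0$ for which $\sigma_t\boxtimes\nu$ is log-unimodal.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $C=\cosh(L/2)$. The condition $\beta/\alpha<7+4\sqrt3$ is equivalent to $C<2$, and hence to $C-2/C<1$.

(1) Define $\theta_0\in(0,\pi/2]$ by $\cos\theta_0=\max\{0,C-2/C\}$, and let $t\ge t_0:=T(\theta_0)$. Let $x,y,u,\theta$ be as in Lemma \ref{lem:back}. Then $\theta<\theta_0$, so $c=\cos\theta$ satisfies $c>0$ and $C^2-cC-2<0$. By Lemmas \ref{lem:crit} and \ref{lem:back}, it suffices to show that $(K_\theta*\mu)''(u)<0$.

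For $r>0$, set
\[
h(r)=\frac{K_\theta''(r)}{|K_\theta'(r)|}=\frac{2\sinh r}{\cosh r+c}-\coth r.
\]
By \eqref{eq:K2}, $h(L/2)<0$. Moreover $h$ is increasing and concave, because
\[
h'(r)=\frac{2c}{\cosh r+c}+\frac{2(1-c^2)}{(\cosh r+c)^2}+\frac1{\sinh^2r}
\]
is positive and decreasing. Since $u$ is a critical point of $K_\theta*\mu$,
\[
m:=\int_{s<u}|K_\theta'(u-s)|\,d\mu(s)=\int_{s>u}|K_\theta'(u-s)|\,d\mu(s).
\]
If $m=0$, then $\mu=\delta_u$ and $(K_\theta*\mu)''(u)=K_\theta''(0)<0$. If $m>0$, then $A=u-\log\alpha$ and $B=\log\beta-u$ are positive, and $A+B=L$. Using $K_\theta''(0)<0$ and $K_\theta''(r)=h(|r|)\,|K_\theta'(r)|$ for $r\ne0$, we obtain
\[
(K_\theta*\mu)''(u)\le m\,h(A)+m\,h(B)\le2m\,h(L/2)<0.
\]

(2) Dilating $\nu$ dilates $\sigma_t\boxtimes\nu$ by the same factor, so we may assume $\alpha\beta=1$. Then $\mu=\frac12(\delta_{-L/2}+\delta_{L/2})$. The first paragraph of the proof of Theorem \ref{thm:main} uses only the symmetry of $\mu$, so $\omega$ is odd and $\mu_t$ is symmetric. Thus $0$ is a critical point of $p=K_{\pi/2}*\mu_t$, and $\omega(i\pi/2)=i\theta$ with $0<\theta<\pi/2$.

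By Lemma \ref{lem:back}, $p''(0)$ has the sign of $(K_\theta*\mu)''(0)=K_\theta''(L/2)$. This is positive by \eqref{eq:K2}, since
\[
C^2-C\cos\theta-2>(C-2)(C+1)\ge0.
\]
Hence $\Im g_t'(x+i\pi/2)=p'(x)>0$ for small $x>0$. By Lemma \ref{lem:sym}, $\mu_t$ is not unimodal.
\end{proof}

\end{document}
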